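\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\DP}{\Delta_2^p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\code}[1]{\langle #1\rangle}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Or}{Or}
\DeclareMathOperator{\Sum}{Sum}

\title{\textbf{Tight Hardness for the Nucleolus of Unweighted Bipartite\\
$b$-Matching Games with $b\ge 3$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
K\"onemann, Toth and Zhou proved that recognizing the nucleolus of a simple unweighted
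bipartite $3$-matching game is $\NP$-hard on graphs of maximum degree $7$.
We determine the exact complexity and the exact degree threshold.
For every fixed uniform capacity $b\ge3$, the problem is $\DP$-complete on bipartite graphs of
maximum degree $b+1$; at maximum degree $b$ the nucleolus has a known closed form.
On the same class of games, and for every fixed $0<\varepsilon<b/2$, it is $\DP$-hard to tell
whether the nucleolus pays a given player at most $\varepsilon$ or at least $b-\varepsilon$.
Hence, unless $\mathsf P=\NP$, no polynomial-time algorithm estimates a player's payoff within a
constant additive error smaller than $b/2$, the error guaranteed by always answering $b/2$.
\end{abstract}

\section{Introduction}

Suppose that growers and retailers trade along established routes. Each route can carry one
contract, each contract yields one unit of profit, and nobody can serve more than $b$ contracts.
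A best set of contracts is easy to find. This paper concerns the difficulty of dividing its profit.

Let $G=(N,E)$ be a simple graph and $b$ a positive integer. A \emph{$b$-matching} is a set of edges
that meets each vertex at most $b$ times. In the \emph{unweighted $b$-matching game} on $G$, the
players are the vertices, and the value $\nu(S)$ of a coalition $S\subseteq N$ is the largest size
of a $b$-matching in $G[S]$. Thus our games are \emph{simple}: no edge is used twice.

For $x\in\R^N$ write $x(S)=\sum_{v\in S}x_v$. We call $x$ an \emph{imputation} if $x\ge0$ and
$x(N)=\nu(N)$. The \emph{excess} of $S$ is $e(S,x)=x(S)-\nu(S)$, and the \emph{core} consists of the
imputations with no negative excess. Let $\theta(x)$ list the excesses of the non-empty proper
coalitions from smallest to largest. Exactly one imputation maximizes $\theta(x)$
lexicographically~\cite{Sch}. It is the \emph{nucleolus}, denoted by $\eta$.

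Recall that $\DP=\mathsf P^{\NP}$. Hardness always refers to polynomial-time many-one reductions,
and numbers are written in binary. Our main result is proved in Section~\ref{sec:hard}.

\begin{thm}\label{thm:main}
Fix $b\ge3$. Given a bipartite graph $G$ of maximum degree at most $b+1$ and a rational vector $x$,
it is $\DP$-complete to decide whether $x$ is the nucleolus of the unweighted $b$-matching game on $G$.
\end{thm}

K\"onemann, Toth and Zhou~\cite{KTZ} showed that this problem is $\NP$-hard for $b=3$ and maximum
degree~$7$. To our knowledge this is the strongest published lower bound for the problem; see the
survey~\cite{survey} and the recent account in~\cite{AC}. Theorem~\ref{thm:main} lowers the degree
from $7$ to $4$, treats each larger capacity as well, and identifies the complexity class.
In particular, the problem lies in neither $\NP$ nor $\mathsf{coNP}$ unless these classes coincide.

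Hardness of exact recognition leaves room for good numerical estimates. Our second result rules
them out.

\begin{thm}\label{thm:gap}
Fix $b\ge3$ and $0<\varepsilon<b/2$. Given a bipartite graph $G$ of maximum degree at most $b+1$
and a vertex $v$, it is $\DP$-hard to distinguish $\eta_v\le\varepsilon$ from
$\eta_v\ge b-\varepsilon$, where $\eta$ is the nucleolus of the unweighted $b$-matching game on $G$.
\end{thm}

So unless $\mathsf P=\NP$, a payoff cannot be approximated in polynomial time within any constant
additive error below $b/2$, or within any constant factor. The degree, the complexity class and the
additive error are all best possible. This follows from known facts collected in
Section~\ref{sec:pos}.

The obstacle to both theorems is that an unweighted game contains no large numbers with which to
rank exponentially many truth assignments. We make the nucleolus produce these numbers. Coalitions
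of excess zero impose doubling equations on the payoffs. The next excess level fixes an
exponentially small unit, and the level after that reads off the last bit of the largest satisfying
assignment of a formula. Expanders of high girth let us control all other coalitions, although each
vertex has at most one edge more than its capacity.

\subsection{Related Work}

For $b=1$, the nucleolus is computable in polynomial time on bipartite graphs~\cite{SR} and on
general graphs~\cite{KPT}, even with edge weights. Polynomial algorithms also exist for bipartite
graphs with capacity one on one side~\cite{BHIM}, for graphs of bounded treewidth~\cite{KT}, and for
some games with capacities at most two~\cite{KTZ}. Ebert and Ellerbrock relate the case of
capacities at most two to a shortest non-zero cycle problem; this work is described by Aziz and
Cs\'aji~\cite{AC}, who study the multiplicative analogue of the nucleolus.

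Bir\'o, Kern, Paulusma and Wojuteczky~\cite{BKPW} proved that core membership is
$\mathsf{coNP}$-complete for unweighted bipartite $3$-matching games, and the reduction
in~\cite{KTZ} builds on their gadget. From these two papers we take the idea of comparing with the
uniform allocation, under which the excess measures how far a coalition is from having a regular
spanning subgraph. Our gadgets are different.

Greco, Malizia, Palopoli and Scarcello~\cite{GMPS} proved a general $\DP$ upper bound for the
nucleolus, and a matching lower bound for weighted graph games. Using the nucleolus to extract a bit
of an extreme satisfying assignment goes back to their work, where large edge weights are available.
The use of expanders to enforce consistency at bounded degree is due to Papadimitriou and
Yannakakis~\cite{PY}.

\subsection{The Kopelowitz Scheme and Kohlberg's Criterion}\label{sec:kop}

Suppose we are given an explicit list of rational affine functions on a non-empty rational affine
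space, and that their minimum has bounded superlevel sets. The Kopelowitz scheme~\cite{Kop,MPS}
finds a point that lexicographically maximizes the sorted list of their values. Each round maximizes
the minimum of the functions not yet fixed, and then fixes those that equal the optimum at every
optimal point. There is at most one round per function. The optimal values have polynomial size,
because together they form a lexicographic optimum over a single polyhedron with the original
coefficients. Thus the scheme runs in polynomial time on an explicit list.

To certify the nucleolus we use a truncated form of Kohlberg's criterion~\cite{Koh}.
Fix an imputation $x$ and a real number $\lambda$. A vector $d\in\R^N$ is
\emph{$\lambda$-admissible} if $d(N)=0$ and $d(S)\ge0$ whenever $e(S,x)\le\lambda$.
We say that $x$ is \emph{balanced at $\lambda$} if every $\lambda$-admissible $d$ satisfies $d(S)=0$
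whenever $e(S,x)\le\lambda$.

\begin{lem}\label{lem:koh}
If $x$ is balanced at every $\lambda\le\lambda_0$, then $\eta(S)=x(S)$ whenever
$e(S,x)\le\lambda_0$. In particular, if $x$ is balanced at every $\lambda$, then $x=\eta$.
\end{lem}

\begin{proof}
Let $d=\eta-x$ and $\mathcal D=\{S:d(S)\ne0\}$. If the claim fails, then
$\lambda:=\min_{S\in\mathcal D}e(S,x)\le\lambda_0$. Coalitions outside $\mathcal D$ contribute the
same entries to $\theta(x)$ and $\theta(\eta)$, and deleting common entries preserves the
lexicographic order of two sorted lists. Hence $e(S,\eta)\ge\lambda$ for all $S\in\mathcal D$.
So $d$ is $\lambda$-admissible but non-zero on a coalition of excess $\lambda$, a contradiction.
\end{proof}

\section{Hardness}\label{sec:hard}

Fix $b\ge3$. The \emph{deficiency} of a coalition is $\df(S)=b|S|-2\nu(S)$. It is the capacity left
unused by a maximum $b$-matching of $G[S]$. We write allocations as $x=\frac b2\one+y$, so that
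\begin{equation}\label{eq:excess}
e(S,x)=\tfrac12\df(S)+y(S).
\end{equation}
We reduce from the following problem, which Krentel~\cite{Kre} proved to be $\DP$-complete.

\begin{prob}[\textsc{Odd Maximum Satisfying Assignment}]
Let $\varphi$ be a Boolean formula in $n\ge1$ variables, and read assignments as integers in
$[0,2^n)$. Let $\cK$ consist of $0$ and the satisfying assignments. Decide whether $\mu:=\max\cK$ is odd.
\end{prob}

Section~\ref{sec:red} builds a graph from $\varphi$ and states a rigidity property of it.
Section~\ref{sec:cor} derives the two theorems, and Section~\ref{sec:rig} proves the rigidity property.

\subsection{The Reduction}\label{sec:red}

The construction has an \emph{edge version}, for Theorem~\ref{thm:main}, and a \emph{hub version},
for Theorem~\ref{thm:gap}. Statements that mention neither apply to both. Let $m\ge n+5$ be an
integer, to be chosen in Step~III, and put
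\[
K=2^{m-2},\qquad J=K-2^n,\qquad s=\frac1{K+1}.
\]
The two versions use the following index set $I$ and integers $\kappa,\alpha,\alpha',\beta$.
\[
\begin{array}{l|ccccc}
 & I & \kappa & \alpha & \alpha' & \beta\\ \hline
\text{edge version} & \{0\} & K & -1 & -1 & 0\\
\text{hub version} & \{0,\dots,b\} & 1 & -K-J & -K+J & 4J
\end{array}
\]
In both cases,
\begin{equation}\label{eq:par}
\alpha+\alpha'<0\qquad\text{and}\qquad 1+\tfrac12(\alpha+\alpha')s=\kappa s .
\end{equation}

\subsubsection{Step I: A Set Family}

Let $V$ consist of two elements $L,R$, the \emph{ports} $P=\{p_i:i\in I\}$ and $P'=\{p_i':i\in I\}$,
and the \emph{digits} $a_\ell,a_\ell',\bar a_\ell,c_\ell,c_\ell',\bar c_\ell$ for $0\le\ell\le m$.
For integers $i,j$ of absolute value at most $2^m$, let $\code{i,j}\subseteq V$ consist of $L$ and
the following digits. For each position $\ell$ of a one in the binary expansion of $|i|$, it
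contains $a_\ell$ if $i>0$ and $\bar a_\ell$ if $i<0$. It represents $j$ in the same way using
$c_\ell$ and $\bar c_\ell$.

Let $\cR_0$ consist of $\varnothing$, $V$, the sets $\{L\}\cup X$, and their complements in $V$,
where $X$ ranges over the following sets, for all indices for which they are defined:
\begin{gather*}
\varnothing,\qquad \{p_i,p_i'\},\qquad P\setminus\{p_i\},\qquad P'\setminus\{p_i'\},\\
\{a_\ell,\bar a_\ell\},\quad \{a_\ell',\bar a_\ell\},\quad \{a_\ell,a_\ell',\bar a_{\ell+1}\},\qquad
\{c_\ell,\bar c_\ell\},\quad \{c_\ell',\bar c_\ell\},\quad \{c_\ell,c_\ell',\bar c_{\ell+1}\}.
\end{gather*}
Further, let
\begin{align*}
\cR_1&=\bigl\{\code{\kappa,0},\ \ P\cup\code{\alpha,\beta},\ \ P'\cup\code{\alpha',-\beta}\bigr\},\\
\cR_2&=\bigl\{\code{\kappa+2^n-k,\,1},\ \ \code{\kappa+2^n-2\lfloor k/2\rfloor,\,-1}\ :\ k\in\cK\bigr\},
\end{align*}
and $\cR=\cR_0\cup\cR_1\cup\cR_2$. The last two members of $\cR_1$ are called \emph{split}.
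Every member of $\cR$ other than $\varnothing$ and $V$ contains exactly one of $L,R$.
Membership in $\cR$ can be tested in time polynomial in $|\varphi|+m$; for $\cR_2$, one decodes the
set and evaluates $\varphi$ at most twice.

\subsubsection{Step II: A Constraint System}

A \emph{system} on a set $U$ of variables is a list of constraints on $z\in\{0,1\}^U$ of the forms
\[
\Or(u;u',u''):\ z_u\le z_{u'}+z_{u''},\qquad\qquad
\Sum(u,u';u''):\ z_u+z_{u'}-z_{u''}\in\{0,1\}.
\]
A \emph{solution} is a set $Z\subseteq U$ whose indicator vector satisfies all constraints.
The sets $\varnothing$ and $U$ are always solutions. Part~(ii) of the next lemma will ensure that
the \emph{auxiliary} variables, those in $U\setminus V$, have no influence on excesses.

\begin{lem}\label{lem:enc}
In time polynomial in $|\varphi|+m$ one can construct a system on a set $U\supseteq V$ such that
\begin{enumerate}
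\item[(i)] $\{Z\cap V: Z\text{ is a solution}\}=\cR$;
\item[(ii)] for each $u\in U\setminus V$, the set $U\setminus\{u\}$ is a solution, and $u$ lies in a
solution disjoint from $V$.
\end{enumerate}
\end{lem}

\begin{proof}
The Cook--Levin construction gives a CNF formula $\psi$ on variables $V\cup Y$ such that $T\in\cR$
if and only if the indicator vector of $T$ extends to a satisfying assignment of $\psi$.

Impose $\Sum(L,R;u)$ for every $u\in V\setminus\{L,R\}$. Then, for each of the two pairs
$(F,F')\in\{(L,R),(R,L)\}$, add a \emph{module} with its own new variables:
\begin{itemize}
\item a copy of $Y$, and for each $u\in V\cup Y$ a variable $u^*$ with the constraint $\Sum(u,u^*;F')$;
\item a variable $o$ with the constraint $\Sum(F,o;F')$;
\item for each clause $l_1\vee\dots\vee l_j$ of $\psi$, variables $w_1,\dots,w_{j-1}$ and constraints
$\Or(w_{i-1};l_i,w_i)$ for $1\le i\le j$. Here $w_0=F$, $w_j=o$, and a literal $\neg u$ is read as $u^*$.
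\end{itemize}

(i) Let $Z$ be a solution. If $z_L=z_R$, the first constraints give $Z\cap V\in\{\varnothing,V\}$.
Otherwise one module has $z_F=1$ and $z_{F'}=0$. In it, $z_o=0$, and $z_{u^*}=1$ implies $z_u=0$.
For each clause, the values of $w_0,\dots,w_j$ start at $1$ and end at $0$, which forces some $l_i$
to have value $1$. Thus $\psi$ is satisfied and $Z\cap V\in\cR$.

Conversely, let $T\in\cR\setminus\{\varnothing,V\}$. In the module with $F\in T$, extend $T$ to a
satisfying assignment of $\psi$, put $z_{u^*}=1-z_u$ and $z_o=0$, and let each sequence
$w_0,\dots,w_j$ drop from $1$ to $0$ at a true literal. In the other module, give every new variable
the value $1$. All constraints hold.

(ii) The last two arguments of each $\Or$ constraint are distinct. The first two arguments of each
$\Sum$ constraint are distinct, and its third lies in $V$. Hence $U\setminus\{u\}$ is a solution.
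If $u$ is starred or belongs to a copy of $Y$, then $\{u\}$ is a solution. Finally, in each module,
$o$ and all the new variables $w_i$ together form a solution.
\end{proof}

A solution $Z$ is \emph{split} if $Z\cap V$ is split. To each constraint $\Sum(u,u';u'')$ we attach
a \emph{slack variable} $\sigma\notin U$, whose value in a solution is $z_\sigma=z_u+z_{u'}-z_{u''}$.
Let $r$ be the number of variables, including the slack variables.

\subsubsection{Step III: The Graph}

Put
\[
C=40(b+1),\qquad g=20bC,\qquad W=(C+1)(26r+6b).
\]
Both $g$ and $W$ are even. A \emph{stretch} for a variable $u$ is a path whose vertices are labelled
$u$. An \emph{odd} stretch has $g+1$ vertices and an \emph{even} stretch has $g$.
The \emph{wiring} is the disjoint union of the following graphs.
\begin{itemize}
\item For each constraint $\Or(u;u',u'')$, take $W$ cycles, called \emph{rings}. Each consists, in
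cyclic order, of an odd stretch for $u$, an even one for $u'$, another odd one for $u$, and an even
one for $u''$.
\item For each constraint $\Sum(u,u';u'')$ with slack variable $\sigma$, take $W$ rings. Each
consists of odd stretches for $u,u'',u',\sigma$ in this cyclic order.
\item In the edge version, take two \emph{link edges}, each with one end labelled $p_0$ and the
other labelled $p_0'$.
\item In the hub version, take two \emph{theta graphs}. The $j$-th consists of unlabelled
\emph{hubs} $h_j,h_j'$ joined by $b+1$ internally disjoint paths. Path $i$ runs from $h_j$ through
an odd stretch for $p_i$ and then an odd stretch for $p_i'$ to $h_j'$.
\end{itemize}
Labelled vertices are \emph{terminals}. Wiring edges that lie in no stretch are \emph{joints}.
The components of the wiring are bipartite and come in identical pairs. Give the two members of each
pair opposite $2$-colourings. Then every label occurs equally often in the two colours.

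We use the following theorem of Paredes~\cite{Par}. For fixed $b\ge3$ and $\gamma>0$, a
deterministic algorithm running in time polynomial in $k$ constructs a $b$-regular graph on
$\Theta(k)$ vertices with girth $\Omega(\sqrt{\log k})$, all of whose adjacency eigenvalues except
the largest have absolute value at most $2\sqrt{b-1}+\gamma$.
Take $\gamma=1/20$ and $k$ large, and let $H$ be the bipartite double cover of this graph.
Let $n_0=|V(H)|$. Then $H$ is $b$-regular and bipartite, has girth greater than $g$, and has second
eigenvalue at most $b-1/10$. The standard spectral bound on edge boundaries gives
\begin{equation}\label{eq:exp}
|\partial_H X|\ge |X|/20\qquad\text{whenever }|X|\le n_0/2 .
\end{equation}

For each of the $r$ variables $u$, take a copy of $H$. If $2k_u$ terminals are labelled $u$, delete
from this copy $k_u$ edges at pairwise distance at least $g$, and identify their ends with those
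terminals, respecting colours. The result is the \emph{block} $B_u$; we use the same symbol for its
vertex set. The remaining edges of the copy are \emph{block edges}, and its non-terminal vertices
are \emph{inner}. The graph $G=(N,E)$ is the union of the blocks and the wiring.

As $b$ and $g$ are constants, the deleted edges can be chosen greedily once $n_0$ exceeds a constant
multiple of $\max_u k_u$. We also require $n_0\ge104g$. Both conditions hold for some $n_0$
polynomial in $|\varphi|+m$. Since $K$ is exponential in $m$, we can choose $m=O(|\varphi|)$ so that
$K\ge n_0$. The construction then takes polynomial time, and
\begin{equation}\label{eq:delta}
s\le\frac1{n_0},\qquad \delta:=\frac{13}{n_0}\le\frac1{8g}.
\end{equation}

A path of block edges between two distinct terminals has length at least $g$; for the two ends of a
deleted edge this follows from the girth. In particular $G$ is simple. It is also bipartite.
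Inner vertices have degree $b$, and hubs have degree $b+1$. A terminal has $b-1$ block edges and at
most two wiring edges. So $G$ has maximum degree $b+1$.

\subsubsection{Valid Coalitions}

Call a coalition $S$ \emph{whole} if it is a union of blocks and hubs. In this case some maximum
$b$-matching of $G[S]$ contains all block edges of $G[S]$. Indeed, an omitted block edge has an
unsaturated inner end. Its other end must be saturated, so it is a terminal that uses a wiring edge,
and we may exchange the two edges. Therefore $\df(S)$ is the least unused capacity in the wiring
induced on $S$, where terminals have capacity $1$ and hubs have capacity $b$.

Consider the part of a ring that lies in a whole coalition. For $\Or(u;u',u'')$, it has a perfect
matching unless $B_u$ is present and both $B_{u'}$ and $B_{u''}$ are absent. For $\Sum(u,u';u'')$,
it has one exactly when it consists of no stretch, two consecutive stretches, or all four. In terms
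of the indicator $z$ of the present blocks, this says $z_u+z_{u'}=z_{u''}+z_\sigma$.

For a solution $Z$, let $B(Z)$ be the union of the blocks of all variables of value $1$, including
slack variables. A coalition is \emph{valid} if it consists of some $B(Z)$ and an arbitrary set of
hubs. We have shown that a whole coalition is valid if and only if its part of every ring has a
perfect matching. The \emph{canonical} coalition $S_Z$ is $B(Z)$ together with, in the hub version,
$h_1,h_2$ if $|Z\cap P|\ge b$, and $h_1',h_2'$ if $|Z\cap P'|\ge b$.
Thus $S_\varnothing=\varnothing$ and $S_U=N$.

\begin{lem}\label{lem:def}
We have $\df(S_Z)=2$ if $Z$ is split, and $\df(S_Z)=0$ otherwise. In particular $\nu(N)=b|N|/2$.
Every valid coalition has deficiency at most $6b+2$.
\end{lem}

\begin{proof}
The rings contribute nothing. In the edge version, $Z$ contains exactly one of $p_0,p_0'$ if and
only if it is split. Each link edge contributes $1$ in that case and $0$ otherwise.

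In the hub version, let $\ell,\ell',\ell''$ count the indices $i$ for which $Z$ contains only $p_i$,
only $p_i'$, and both, respectively. By the definition of $\cR$, up to exchanging the roles of
$(P,h_j)$ and $(P',h_j')$, we have $\ell'=0$ and one of the three types in~\eqref{eq:gain}.
Moreover, $\ell=b+1$ exactly when $Z$ is split.

Consider one theta graph, with hubs $h,h'$. The \emph{gain} of a set of its hubs is the number of
edges by which their presence increases the optimum. A path with one stretch present gains an edge
precisely when it uses the adjacent hub. A path with both stretches present already has a perfect
matching, and gains an edge precisely when it uses both hubs. Each hub can be used $b$ times, so the
gains are as follows.
\begin{equation}\label{eq:gain}
\begin{array}{l|ccc|c}
 & \{h\} & \{h'\} & \{h,h'\} & \text{canonical choice}\\ \hline
\text{type 1: }\ell=0,\ \ell''\le1 & 0&0&\ell''&\varnothing\\
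\text{type 2: }\ell=0,\ \ell''\ge b & 0&0&b&\{h,h'\}\\
\text{type 3: }\ell\ge b & b&0&b&\{h\}
\end{array}
\end{equation}
The theta graph contributes $\ell+b\cdot(\text{number of hubs present})-2\cdot\text{gain}\le 3b+1$
to the deficiency. For the canonical choice this is $0$, $0$ and $\ell-b$ in the three types.
\end{proof}

The next proposition says that every coalition of small excess is close to a valid one.

\begin{prop}[Rigidity]\label{prop:rig}
Let $x=\frac b2\one+y$, where $|y_v|\le\delta$ on all blocks and $|y_v|\le b/2$ on all hubs.
Suppose that no valid coalition has negative excess. If $e(S,x)<b$, then there is a valid coalition
$\hat S$ with $|y(S)-y(\hat S)|\le1/8$ such that either $S=\hat S$ or
\begin{equation}\label{eq:local}
\df(S)\ge(b-2)\,|S\triangle\hat S|+\max\{\df(\hat S),1\}.
\end{equation}
\end{prop}

\subsection{Correctness}\label{sec:cor}

\subsubsection{The First Three Excess Levels}

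For $y\in\R^N$ and $u\in U$, put
\[
\tilde y(u)=y(B_u)+\sum_\sigma(\text{coefficient of $z_u$ in $z_\sigma$})\cdot y(B_\sigma),
\]
where $\sigma$ ranges over the slack variables. Then $y(B(Z))=\sum_{u\in Z}\tilde y(u)$ for every
solution $Z$.

\begin{defn}[Profile]
A vector $y\in\R^N$ has \emph{profile} $(s',t',q')\in\R^3$ if $\tilde y$ vanishes on $L$ and on all
auxiliary variables,
\begin{gather*}
\tilde y(a_\ell)=\tilde y(a_\ell')=-\tilde y(\bar a_\ell)=2^\ell s',\qquad
\tilde y(c_\ell)=\tilde y(c_\ell')=-\tilde y(\bar c_\ell)=2^\ell t'\qquad(0\le\ell\le m),\\
\tilde y(p_i')=-\tilde y(p_i)=q'\quad(i\in I),\qquad \tilde y(R)=-(2^{m+1}-1)(s'+t'),
\end{gather*}
and, in the hub version, $y_{h_1}+y_{h_2}=bq'=-y_{h_1'}-y_{h_2'}$.
\end{defn}

Complementary members of $\cR_0$ give canonical coalitions with complementary sets of hubs.
Using this and substituting, we see that a vector of profile $(s',t',q')$ satisfies $y(N)=0$ and
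\begin{equation}\label{eq:prof}
y(S_Z)=\begin{cases}
0,& Z\cap V\in\cR_0,\\
is'+jt',& Z\cap V=\code{i,j},\\
is'+jt'-q',& Z\cap V=P\cup\code{i,j},\\
is'+jt'+q',& Z\cap V=P'\cup\code{i,j}.
\end{cases}
\end{equation}

For $\tau\in\{0,1\}$ define
\[
t_\tau=\tau s/2,\qquad q_\tau=\tfrac12(\alpha-\alpha')s+\beta t_\tau .
\]
So $q_\tau=0$ in the edge version, and $q_\tau=(2\tau-1)Js$ in the hub version.
The \emph{flat vector} for $\tau$ is the vector of profile $(s,t_\tau,q_\tau)$ that is zero on the
slack blocks, constant on each other block, and, in the hub version, constant on $\{h_1,h_2\}$ and
on $\{h_1',h_2'\}$. Since $2^ms<4$ and $|q_\tau|<1$, its entries have absolute value at most
$12/n_0$ on the blocks and at most $b/2$ on the hubs.

\begin{lem}\label{lem:levels}
Let $\tau=\mu\bmod2$, and let $x=\frac b2\one+y$ be an imputation such that $y$ has profile
$(s,t_\tau,q_\tau)$. Put $\lambda^*=(\kappa+2^n-\mu)s+t_\tau$, so that
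$\kappa s<\lambda^*\le(\kappa+2^n)s$.
\begin{enumerate}
\item[(i)] The excess of $S_Z$ is $0$ if $Z\cap V\in\cR_0$, is $\kappa s$ if $Z\cap V\in\cR_1$, and
is at least $\lambda^*$ if $Z\cap V\in\cR_2$.
\item[(ii)] Let $\lambda\ge0$ and let $d$ be $\lambda$-admissible. Then $d$ has some profile, and
$d(S_Z)=0$ whenever $e(S_Z,x)\le\lambda$. If $\lambda\ge\lambda^*$, the profile is $(0,0,0)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Apply \eqref{eq:excess}, \eqref{eq:prof} and Lemma~\ref{lem:def}. The claims for $\cR_0$ and
$\code{\kappa,0}$ are immediate. Both split sets give excess $1+\frac12(\alpha+\alpha')s$, which is
$\kappa s$ by~\eqref{eq:par}. The two members of $\cR_2$ belonging to $k\in\cK$ give excesses
\[
(\kappa+2^n-k)s+t_\tau\qquad\text{and}\qquad(\kappa+2^n-2\lfloor k/2\rfloor)s-t_\tau .
\]
Both are smallest at $k=\mu$. There both equal $\lambda^*$, because $2\lfloor\mu/2\rfloor=\mu-\tau$
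and $\tau s=2t_\tau$.

(ii) Let $u$ be auxiliary. By Lemma~\ref{lem:enc}(ii), $U\setminus\{u\}$ is a solution. Its
canonical coalition has excess $0$ and contains all hubs, so $0\le d(N)-\tilde d(u)=-\tilde d(u)$.
Also, $u$ lies in a solution $Z$ consisting of auxiliary variables. The coalition $S_Z$ has excess
$0$ and no hubs, so $\sum_{u'\in Z}\tilde d(u')\ge0$. No term is positive, and therefore $\tilde d(u)=0$.

It follows that $d(S_Z)$ depends only on $Z\cap V$. For two complementary members of $\cR_0$, the
two values are non-negative and add up to $d(N)=0$. So $d(S_Z)=0$ whenever $Z\cap V\in\cR_0$.

Now go through the sets $X$ of Step~I. The empty set gives $\tilde d(L)=0$. The sets of digits give
the digit equations of a profile, with $s'=\tilde d(a_0)$ and $t'=\tilde d(c_0)$.
The sets $\{p_i,p_i'\}$ give $\tilde d(p_i')=-\tilde d(p_i)$. In the hub version, the sets
$P\setminus\{p_i\}$ give
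\[
d_{h_1}+d_{h_2}+\sum_{j\ne i}\tilde d(p_j)=0\qquad(i\in I).
\]
Hence the $\tilde d(p_i)$ have a common value $-q'$, and $d_{h_1}+d_{h_2}=bq'$. The sets
$P'\setminus\{p_i'\}$ then give $d_{h_1'}+d_{h_2'}=-bq'$. In the edge version, put
$q'=\tilde d(p_0')$. Finally, $d(N)=0$ gives the required value of $\tilde d(R)$.
Thus $d$ has profile $(s',t',q')$.

If $\lambda\ge\kappa s$, admissibility and \eqref{eq:prof}, applied to $\cR_1$, give
\[
\kappa s'\ge0,\qquad \alpha s'+\beta t'-q'\ge0,\qquad \alpha's'-\beta t'+q'\ge0 .
\]
The last two add up to $(\alpha+\alpha')s'\ge0$. By \eqref{eq:par} we get $s'=0$ and $q'=\beta t'$,
and all three inequalities are tight. If moreover $\lambda\ge\lambda^*$, the two members of $\cR_2$
with $k=\mu$ give $t'\ge0$ and $-t'\ge0$. The profile is then $(0,0,0)$, and $d$ vanishes on all
canonical coalitions.
\end{proof}

\subsubsection{Recognizing the Nucleolus}

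A reduction to the recognition problem must output every coordinate of a candidate. We show that,
once the profile is known, an explicit list of $2|N|$ functions determines the nucleolus.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in $\DP$ is Proposition~\ref{prop:pos}(i). For hardness, use the edge version. It has no
hubs, so its valid coalitions are the canonical ones. Let $\Lambda$ be the set of the four ends of
the link edges. For $v\in N$ define
\[
f_v^\pm(y)=\begin{cases}b/2-s\pm y_v,& v\in\Lambda,\\ b/2\pm y_v,& v\notin\Lambda.\end{cases}
\]
For $\tau\in\{0,1\}$, let $y^\tau$ lexicographically maximize the sorted list of these $2|N|$ values
over the affine space of vectors of profile $(s,t_\tau,0)$. By Section~\ref{sec:kop}, both vectors
can be computed in polynomial time. Put $x^\tau=\frac b2\one+y^\tau$. Since $t_0\ne t_1$, we have
$x^0\ne x^1$. We will prove that
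\begin{equation}\label{eq:goal}
\eta=x^{\mu\bmod 2}.
\end{equation}
Then $\varphi\mapsto(G,x^1)$ is the desired reduction.

Let $\tau=\mu\bmod2$, $y=y^\tau$ and $x=x^\tau$. At the flat vector, every function is at least
$b/2-s-12/n_0\ge b/2-\delta$. So the same holds at $y$, and consequently
\begin{equation}\label{eq:f}
|y_v|\le\delta\qquad\text{and}\qquad b/2-\delta\le f_v^\pm(y)\le b/2+\delta\qquad(v\in N).
\end{equation}
Thus $x$ is an imputation, and Lemma~\ref{lem:levels} and Proposition~\ref{prop:rig} apply.
Note that $y(S_Z)=-s$ if $Z$ is split, and $y(S_Z)\ge0$ otherwise. We write $S_Z+v$ for
$S_Z\cup\{v\}$ when $v\notin S_Z$, and $S_Z-v$ for $S_Z\setminus\{v\}$ when $v\in S_Z$.

\medskip\noindent
\emph{Claim 1. We have $e(S_Z\pm v,x)\ge f_v^\pm(y)$. For each $v$ and each sign, equality holds for some $Z$.}

Let $S=S_Z\pm v$. Each block has equally many vertices of the two colours, so the colour classes of
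$S$ differ in size by one. In any $b$-matching of $G[S]$, their unused capacities therefore differ
by $b$. Hence $\df(S)\ge b$. This gives the inequality unless $Z$ is split and $v\notin\Lambda$.
In that case $S$ contains two link ends of opposite colours, each of degree at most $b-1$ in $G[S]$.
Both classes then have unused capacity, so $\df(S)\ge b+2$ and the inequality holds again.

For $v\notin\Lambda$, equality is attained by $\{v\}$ and $N\setminus\{v\}$, both of deficiency $b$.
Let $v\in\Lambda$. There are split solutions $Z$ with $v\in S_Z$, and others with $v\notin S_Z$.
Take a maximum $b$-matching of $G[S_Z]$ containing all block edges. Deleting $v$ in the first case,
or adding $v$ with its link edge in the second, changes the unused capacity from $2$ to
$2-1+(b-1)=b$. This gives equality.

\medskip\noindent
\emph{Claim 2. A coalition $S$ of neither of the forms $S_Z$, $S_Z\pm v$ has $e(S,x)\ge b/2+1/4$.}

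We may assume $e(S,x)<b$. Take $\hat S$ from Proposition~\ref{prop:rig}, and let
$k=|S\triangle\hat S|\ge2$. If $k\ge3$, then \eqref{eq:local} gives $\df(S)\ge3b-5\ge b+1$.
If $k=2$, it gives $\df(S)\ge2b-3$. In this case $|S|$ is even, because blocks have even order.
So $\df(S)$ is even, and $\df(S)\ge2b-2\ge b+1$. In both cases
$e(S,x)\ge(b+1)/2-s-1/8\ge b/2+1/4$.

\medskip
We now show that $x$ is balanced at every $\lambda$. No excess is negative, so assume $\lambda\ge0$,
and let $d$ be $\lambda$-admissible. We have $\lambda^*\le(K+2^n)s<9/8<b/2-\delta$.
If $\lambda<\lambda^*$, the claims show that only canonical coalitions have excess at most
$\lambda$, and Lemma~\ref{lem:levels}(ii) suffices.

Suppose $\lambda\ge\lambda^*$. Then $d$ has profile $(0,0,0)$. So $d$ vanishes on all canonical
coalitions, and $y+\gamma d$ has the same profile as $y$ for every real $\gamma$.
Let $\Phi$ be the set of functions $f_v^\pm$ whose value at $y$ is at most $\lambda$.
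For $f_v^\pm\in\Phi$, the equality case of Claim~1 and admissibility give $\pm d_v\ge0$.
Suppose one of these inequalities is strict, and move from $y$ to $y+\gamma d$ for a small
$\gamma>0$. No function in $\Phi$ decreases, one increases, and all of them stay below the functions
outside $\Phi$. This contradicts the choice of $y$.

Hence $d_v=0$ whenever $f_v^+$ or $f_v^-$ lies in $\Phi$. By Claim~1, $d$ vanishes on each
$S_Z\pm v$ of excess at most $\lambda$. If a coalition as in Claim~2 has excess at most $\lambda$,
then $\Phi$ contains all the functions by \eqref{eq:f}, and $d=0$. So $x$ is balanced at $\lambda$,
and Lemma~\ref{lem:koh} proves \eqref{eq:goal}.
\end{proof}

\subsubsection{Approximating a Single Payoff}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Use the hub version, with $h_1$ as the designated player. Put
\[
\xi=1-Js=(2^n+1)s\le2^{n+3-m}\le1/4 .
\]
When choosing $m$ in Step~III, we also require $b\xi\le\varepsilon$. This is still possible with
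$m=O(|\varphi|)$.

For the analysis, let $\tau=\mu\bmod2$, let $y$ be the flat vector for $\tau$, and put
$x=\frac b2\one+y$. This is an imputation, and Lemma~\ref{lem:levels} applies with $\lambda^*\le\xi$.
With $\pi=(1+q_\tau)/2$, we have $x_{h_j}=b\pi$, $x_{h_j'}=b(1-\pi)$ and $\min\{\pi,1-\pi\}=\xi/2$.

Fix a solution $Z$. Adding hubs of one theta graph to $B(Z)$ changes the excess by their payoff
minus their gain, independently of the other theta graph. By \eqref{eq:gain} the changes are as
follows, with the canonical choice boxed. In the symmetric cases, exchange $h$ with $h'$ and $\pi$
with $1-\pi$.
\[
\begin{array}{l|cccc}
 & \varnothing & \{h\} & \{h'\} & \{h,h'\}\\ \hline
\text{type 1} & \boxed{0} & b\pi & b(1-\pi) & b-\ell''\\
\text{type 2} & 0 & b\pi & b(1-\pi) & \boxed{0}\\
\text{type 3} & 0 & \boxed{-b(1-\pi)} & b(1-\pi) & 0
\end{array}
\]
In type~2, omitting both hubs ties with the canonical choice. Every other non-canonical choice
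exceeds the canonical one by at least $b\xi/2>\xi$. Hence no valid coalition has negative excess.
By Proposition~\ref{prop:rig}, every other coalition has excess at least $1/2-1/8>\xi$.
We conclude that $x$ lies in the core. Moreover, each coalition of excess at most $\lambda^*$ arises
from a canonical coalition of the same excess by deleting none, one or both of the pairs $\{h_j,h_j'\}$.

Let $0\le\lambda\le\lambda^*$, and let $d$ be $\lambda$-admissible. The coalitions
$N\setminus\{h_j,h_j'\}$ have excess $0$, so $d_{h_j}+d_{h_j'}\le0$ for $j=1,2$.
By Lemma~\ref{lem:levels}(ii), $d$ has a profile, so its entries on the four hubs add up to zero.
Thus both inequalities are tight. The same lemma now shows that $d$ vanishes on every coalition of
excess at most $\lambda$. So $x$ is balanced at every $\lambda\le\lambda^*$.

By Lemma~\ref{lem:koh}, $\eta-x$ vanishes on all coalitions of excess at most $\lambda^*$.
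It is therefore $\lambda^*$-admissible, and has profile $(0,0,0)$ by Lemma~\ref{lem:levels}(ii). Hence
\[
\eta_{h_1}+\eta_{h_2}=b(1+q_\tau)=\begin{cases}b\xi,&\mu\text{ even},\\ 2b-b\xi,&\mu\text{ odd}.\end{cases}
\]
Proposition~\ref{prop:pos}(iii) gives $0\le\eta_{h_2}\le b$. So $\eta_{h_1}\le\varepsilon$ if $\mu$
is even, and $\eta_{h_1}\ge b-\varepsilon$ if $\mu$ is odd.
\end{proof}

\subsection{Rigidity}\label{sec:rig}

It remains to prove Proposition~\ref{prop:rig}. Fix a coalition $S$ and a maximum $b$-matching $M$
of $G[S]$. A vertex $v\in S$ has \emph{deficit} $b-\deg_M(v)$, and is \emph{deficient} if this is
positive. The deficits add up to $\df(S)$. Since inner vertices have degree $b$, the deficit of an
inner vertex of $S$ is at least its number of neighbours outside $S$.

Let $\hat S$ be the whole coalition consisting of the hubs in $S$ and the blocks that have more than
half of their vertices in $S$. Put $k=|S\triangle\hat S|$.

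\begin{lem}\label{lem:round}
We have $k\le C\df(S)$.
\end{lem}

\begin{proof}
Fix a block $B$, let $D$ be the total deficit in $S\cap B$, and let $X=(S\triangle\hat S)\cap B$.
Then $X$ is either $S\cap B$ or $B\setminus S$, and $|X|\le n_0/2$. It suffices to show $|X|\le CD$.

Call a terminal of $B$ \emph{exposed} if it or one of its block neighbours lies in $X$.
Consider $\partial_HX$ in the original copy of $H$. At most $D$ of its edges have two inner ends.
Each of the others, including any deleted edge, has an exposed end. Thus
\begin{equation}\label{eq:exposed}
|\partial_HX|\le D+b\cdot(\text{number of exposed terminals}).
\end{equation}

Around each terminal take the ball of radius $40b$ with respect to block edges. These balls are
disjoint, since $80b<g$. At most $D$ of them contain a deficient vertex. Let $v$ be an exposed
terminal whose ball contains none. We claim that this ball has at least $40b$ vertices in $X$.

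First, some block neighbour of $v$ lies in $X$. If $v\notin X$, this holds by definition.
If $v\in X=S\cap B$, then $v$ is saturated, so $M$ contains at least $b-2\ge1$ block edges at $v$.
If $v\in X=B\setminus S$, then a block neighbour of $v$ in $S$ would be deficient.
Next, two adjacent inner vertices of the ball are both in $S$ or both outside $S$, as otherwise one
of them is deficient. By the girth, we can extend the edge from $v$ to its neighbour in $X$ to a
path of $40b$ block edges. All vertices after $v$ on this path are inner, so they all lie in $X$.

There are therefore at most $D+|X|/(40b)$ exposed terminals. By \eqref{eq:exp} and
\eqref{eq:exposed}, $|X|/20\le(b+1)D+|X|/40$, which gives $|X|\le CD$.
\end{proof}

\begin{lem}\label{lem:valid}
If $(C+1)\df(S)<W$, then $\hat S$ is valid.
\end{lem}

\begin{proof}
Call a vertex \emph{bad} if it is deficient or lies in $S\triangle\hat S$. By Lemma~\ref{lem:round}
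there are fewer than $W$ bad vertices. Distinct terminals have disjoint closed block neighbourhoods.
So each constraint has a ring such that neither its terminals nor their block neighbours are bad.
On this ring, $S$ and $\hat S$ agree.

Let $v\in\hat S$ lie on the ring. Its $b-1$ block neighbours lie in $\hat S$, hence in $S$, and they
are saturated inner vertices. So $M$ contains all block edges at $v$. Since $v$ is saturated, $M$
contains exactly one ring edge at $v$. Thus the part of the ring in $\hat S$ has a perfect matching.
As $\hat S$ is whole, the same holds for all rings of this constraint.
\end{proof}

\begin{lem}\label{lem:local}
If $1\le k\le g-2$, then \eqref{eq:local} holds.
\end{lem}

\begin{proof}
Let $X=\hat S\setminus S$ and $Y=S\setminus\hat S$. Neither set contains a hub.

\emph{Added vertices.}
A cycle, or a path between two terminals, that uses a block edge has length at least $g$.
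In the wiring with the hubs removed, every cycle contains a complete stretch, and so does every path
between ends of two different joints. Let $Q$ be a component of $G[Y]$. Since $|Q|<g$, it is a tree
and is incident with at most one joint. An edge of $G[S]$ leaving $Q$ ends in $\hat S$, so it ends in
another block or at a hub, and is a joint. Therefore $M$ has at most $|Q|$ edges meeting $Q$, and the
total deficit in $Q$ is at least
\[
b|Q|-2(|Q|-1)-1=(b-2)|Q|+1 .
\]

\emph{Removed vertices.}
Let $Q$ be a component of the graph formed by the block edges on $X$. It is a tree.
Since $|Q|+1<g$, the set consisting of $Q$ and its block neighbours contains at most one terminal.
If $Q$ contains a terminal, then $(b-2)|Q|+1$ block edges leave $Q$, and all end at inner vertices.
Otherwise $(b-2)|Q|+2$ block edges leave $Q$. By the girth they have distinct outer ends, so at most
one ends at a terminal. In both cases, at least $(b-2)|Q|+1$ block edges join $Q$ to inner vertices
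of $S\cap\hat S$. Each of them contributes one unit to the deficit of its outer end.

Summing over the components of both kinds gives $\df(S)\ge(b-2)k+1$.

For the other bound, delete from $M$ the edges meeting $Y$; there are at most $|Y|$. Then add all
block edges inside $X$ and all block edges from $X$ to inner vertices of $S\cap\hat S$. There are at
least $(b-1)|X|$ of these, by the count above. The result is a $b$-matching of $G[\hat S]$: vertices
of $X$ receive only block edges, inner vertices have degree $b$ in $G$, and no other vertex gains an
edge. Hence $\nu(\hat S)\ge\nu(S)-|Y|+(b-1)|X|$. With $|\hat S|=|S|-|Y|+|X|$, this gives
$\df(\hat S)\le\df(S)-(b-2)k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rig}]
We have $|y(S)|\le\delta n_0r+2b=13r+2b$. So $e(S,x)<b$ implies $\df(S)<26r+6b$, and $\hat S$ is
valid by Lemma~\ref{lem:valid}. As $S$ and $\hat S$ contain the same hubs,
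$|y(S)-y(\hat S)|\le\delta k$. By Lemmas~\ref{lem:def} and~\ref{lem:round}, and since $\delta\le1/(4C)$,
\[
b>e(S,x)\ge e(\hat S,x)+\tfrac12\bigl(\df(S)-\df(\hat S)\bigr)-\delta k\ge\frac k{4C}-(3b+1).
\]
Thus $k<4C(4b+1)\le g-2$. Now \eqref{eq:delta} gives $\delta k\le1/8$, and Lemma~\ref{lem:local}
completes the proof.
\end{proof}

\section{Positive Results}\label{sec:pos}

The following upper bounds match our theorems. They are not new: part~(i) is a case of a theorem of
Greco et al.~\cite{GMPS}, part~(ii) is due to Deng and Papadimitriou~\cite{DP}, and part~(iii) is the
usual marginal-contribution bound on the core. None of them uses Section~\ref{sec:hard}.

\begin{prop}\label{prop:pos}
Let $\eta$ be the nucleolus of the unweighted $b$-matching game on a bipartite graph $G$.
\begin{enumerate}
\item[(i)] Deciding whether a given rational vector equals $\eta$ is in $\DP$.
\item[(ii)] If $G$ has maximum degree at most $b$, then $\eta_v=\deg(v)/2$ for all $v$.
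\item[(iii)] We have $0\le\eta_v\le b$ for all $v$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By~\cite{GMPS}, if coalition values are computable in polynomial time from the description of a
game, then its nucleolus is computable in polynomial time with an $\NP$ oracle. Here $\nu(S)$ is
found by a maximum flow computation.

(ii) In this case $\nu(S)=|E(G[S])|$. For $x_v=\deg(v)/2$, both $S$ and $N\setminus S$ have excess
$|\partial_GS|/2$. So $x$ is balanced at every $\lambda$, and Lemma~\ref{lem:koh} applies.

(iii) The core of a bipartite $b$-matching game is non-empty (see~\cite{BKPW,KTZ}), so it contains
$\eta$. Hence $\eta_v=\nu(N)-\eta(N\setminus\{v\})\le\nu(N)-\nu(N\setminus\{v\})\le b$.
\end{proof}

\section{Conclusion}

For each fixed $b\ge3$, the nucleolus of an unweighted bipartite $b$-matching game has a closed form
up to maximum degree $b$. At maximum degree $b+1$, recognizing it is $\DP$-complete, and no constant
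additive error below the trivial $b/2$ is achievable in polynomial time unless $\mathsf P=\NP$.

Our graphs contain large expanders, so the proofs say nothing about planar graphs. Also,
Theorem~\ref{thm:gap} concerns one designated player. It would be interesting to determine the
complexity of the planar case, and how well the nucleolus can be approximated when the error is
averaged over all players.

\end{document}
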